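# Rado Numbers of Symbolic Equations Are Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formulas for Rado numbers usually concern equations whose coefficients contain a symbolic parameter $t$. We determine, up to an added polynomial, which functions of $t$ arise in this way from regular homogeneous linear equations with coefficients in $\mathbb Z[t]$. Fix a number of colours $k\ge2$. For any such equation $\mathcal E_t$, the function $F(t)=R_k(\mathcal E_t)$ is polynomially bounded, and the true inequalities $F(t)\ge n$ have certificates checkable in time polynomial in $t$. Conversely, for every nonnegative integer function $F$ with these two properties, we construct such an equation and an integer $D$ with $R_k(\mathcal E_t)=t^D+F(t)$ for all $t\ge2$. Our equations have very many variables. For a sufficiently large fixed number of variables, it follows that checking a polynomial formula for Rado numbers is undecidable. We also find a true polynomial formula whose lower bound cannot be proved by any colouring definable in parametric Presburger arithmetic. With two colours, quasi-polynomial behaviour already fails for the four-variable equation $x+tz=2y+tw$.

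## 1. Introduction

A common route to a formula for Rado numbers is to compute values with a SAT solver, fit a polynomial, and verify it symbolically. This paper asks what the answer can look like in general, and whether this route must always lead to it.

### 1.1. Combinatorial context

We write $[a,b]$ for the set of integers between $a$ and $b$ inclusive. A colouring is *good* for an equation $\mathcal E$ if it has no monochromatic solution, where the entries of a solution need not be distinct. The *Rado number* $R_k(\mathcal E)$ is the least $n$ such that $[1,n]$ has no good $k$-colouring. The equation is *regular* if this number exists for every $k$.

**Theorem 1.1** (Rado [1]). *An equation $a_1x_1+\dots+a_mx_m=0$ with nonzero integer coefficients is regular exactly when some nonempty subset of its coefficients has sum zero.*

A *family* $\mathcal E_t$ is an equation $a_1(t)x_1+\dots+a_m(t)x_m=0$ in which $m$ is fixed and each $a_i\in\mathbb Z[t]$ is nonzero at all integers $t\ge2$. It is a *regular family* if it is regular for all these $t$. A function is *eventually quasi-polynomial* if, for some $q$ and all large $t$, it agrees with a polynomial on each residue class modulo $q$.

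Two-colour formulas are known for $ax+by=bz$ (see [2]), for $a(x+y)=bz$ [3], for various four-variable equations [4], and for $a_1x_1+\dots+a_mx_m=x_0$ with positive $a_i$ [5]. In 2022, Chang, De Loera, and Wesley [6] proved three-colour formulas by applying a SAT solver to finite sets of polynomials. Khamseh and Safareh [7] later shortened one of their certificates. In 2025, Ahmed, Zaman, and Bright [8] conjectured further polynomial formulas. They also built a tool that verifies lower bounds from colourings given by symbolic sets.

The one-parameter colourings in [8] are definable in *parametric Presburger arithmetic*. That is, their colour classes are obtained from inequalities $\mathbf a(t)\cdot\mathbf x\le b(t)$, with coefficients in $\mathbb Z[t]$, by Boolean operations and quantification over integer variables other than $t$. Such sets have a rigid structure.

**Theorem 1.2** (Bogart, Goodrick, and Woods [9, Theorem 1.15]). *Let $S_t\subseteq\mathbb Z^d$ be definable in parametric Presburger arithmetic. Then $\{t:S_t\ne\emptyset\}$ is eventually periodic. If every $S_t$ is finite, then $|S_t|$ is eventually quasi-polynomial.*

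One might therefore hope that every regular family has eventually quasi-polynomial Rado numbers, attained by symbolic colourings and verifiable by machine.

### 1.2. Our contributions

We show that all three hopes fail, by identifying the functions that actually occur.

Call $F\colon\{2,3,\dots\}\to\{0,1,\dots\}$ *certifiable* if $F(t)$ is the largest output of a nondeterministic polynomial-time Turing machine on input $t$, with input and output in unary. Equivalently, $F$ is polynomially bounded, and the true inequalities $F(t)\ge n$ have certificates checkable in time polynomial in $t$. This is a unary version of Krentel's class OptP [10].

**Theorem 1.3.** *Let $k\ge2$.*

*(a) For every regular family $\mathcal E_t$, the function $t\mapsto R_k(\mathcal E_t)$ is certifiable.*

*(b) For every certifiable $F$, there are a positive integer $D$ and regular families $\mathcal E_t$ and $\mathcal E'_t$ such that, for all $t\ge2$,*
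$$R_k(\mathcal E_t)=t^D+F(t)\qquad\text{and}\qquad R_k(\mathcal E'_t)=t^D\bigl(1+F(t)\bigr).$$

For example, $R_3(\mathcal E_t)-t^D$ can be the $t$-th prime, or the largest size of a subset of $[1,t]$ with no three-term progression. It can equal $1$ when a projective plane of order $t$ exists and $0$ otherwise. Taking $F(t)=3^{\lfloor\log_2t\rfloor}$ in the second formula gives the irrational growth exponent $D+\log_23$. Moreover, up to an added polynomial, the class of functions obtained is the same for every $k\ge2$.

A single family already displays all of this behaviour, so the number of variables can be bounded in terms of $k$.

**Theorem 1.4.** *For every $k\ge2$, there are a regular family $\mathcal U_s$ and a positive integer $D$ with the following properties.*

*(a) For every certifiable $F$, some $s\in\mathbb Z[t]$ satisfies $R_k(\mathcal U_{s(t)})=s(t)^D+F(t)$ for all $t\ge2$.*

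*(b) The true statements of the form "$R_k(\mathcal U_{s(t)})=s(t)^D$ for all $t\ge2$" are not recursively enumerable. Neither are the true statements "$R_k(\mathcal U_{s(t)})>s(t)^D$ for all $t\ge2$". Here $s$ ranges over nonconstant polynomials with nonnegative integer coefficients.*

*(c) Given an integer $s\ge2$ in binary, deciding whether $R_k(\mathcal U_s)>s^D$ is NEXP-complete.*

By (b), no sound system of machine-checkable proofs covers all true polynomial formulas, or all true polynomial lower bounds. For symbolic colourings there is also a concrete obstruction.

**Theorem 1.5.** *For every $k\ge2$, there are a regular family $\mathcal E_t$, an integer $D$, and $u,w\in\mathbb Z[t]$ such that the following hold for all $t\ge2$. We have $R_k(\mathcal E_t)=t^D$, and in every good $k$-colouring of $[1,t^D-1]$ the integers $u(t)$ and $w(t)$ have the same colour if and only if $t$ is prime. Consequently, no $k$-colouring of $[1,t^D-1]$ definable in parametric Presburger arithmetic is good for all large $t$.*

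These equations have an enormous number of variables. However, the arithmetic of $t$ already matters with four.

**Theorem 1.6.** *For odd $t\ge5$ we have $R_2(x+tz=2y+tw)\le t$, with equality if and only if $2$ has even multiplicative order modulo every prime divisor of $t$. In particular, the two-colour Rado numbers of this regular family are not eventually quasi-polynomial.*

Theorem 1.3 resembles the description of first-order spectra by Jones and Selman [11]. Within Ramsey theory, the nearest results we know are undecidability theorems of Burr [12], for colourings of infinite graphs, and of Farhangi, Jackson, and Mance [13], for partition regularity of polynomial equations. Neither concerns values of Rado numbers.

Our proof uses two classical devices: computation tableaux as in Cook's theorem [14], and the merging of bounded integer equations into one (see [15]). The main difficulty is that a computation needs a *union* of several kinds of constraint, whereas the solutions of a linear equation form a *subspace*. We take the sum of the constraints in place of their union. We then build a colouring that is additive modulo $k$, under which the unwanted mixed solutions are never monochromatic.

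## 2. Explicit Results

We begin with two small families. This section is independent of Section 3.

### 2.1. Proof of Theorem 1.6 (the equation $x+tz=2y+tw$)

Let $\theta$ be the permutation $y\mapsto 2y\bmod t$ of $[1,t-1]$.

**Lemma 2.1.** *For odd $t\ge5$, a two-colouring of $[1,t-1]$ is good if and only if $\theta$ exchanges its colour classes.*

*Proof.* Every solution in $[1,t-1]$ has $x=\theta(y)$, so the condition is sufficient.

Conversely, take a good colouring. Solutions with $z=w$ show that $y$ and $2y$ always differ in colour. In particular $2$ and $4$ differ, so some class $B$ contains two consecutive integers $w,w+1$. Let $A$ be the other class.

If $y$ and $\theta(y)$ were both in $B$, then $\theta(y)=2y-t$, and $(\theta(y),y,w+1,w)$ would be a monochromatic solution. Hence $\theta(B)\subseteq A$. If $A$ contains consecutive integers, the same argument gives $|A|\le|B|$. If it does not, then $|A|\le(t-1)/2$, and again $|A|\le|B|$. Thus $\theta(B)=A$, and so $\theta(A)=B$. ∎

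*Proof of Theorem 1.6.* By Lemma 2.1, $R_2\ge t$ exactly when all cycles of $\theta$ have even length. The length of the cycle through $y$ is the order of $2$ modulo $t/\gcd(t,y)$. This is a multiple of the order of $2$ modulo some prime $p\mid t$, and it equals that order when $y=t/p$. This gives the stated criterion for $R_2\ge t$.

Suppose $[1,t]$ has a good colouring. By Lemma 2.1, the class of $t$ has $(t+1)/2$ elements. No two of them are consecutive, because $(t,t,w+1,w)$ is a solution. So this class consists of the odd numbers, and the other contains both $2$ and $4$, a contradiction. Hence $R_2\le t$.

Finally, suppose $R_2$ is eventually quasi-polynomial with period $q$. Some residue class modulo $q$ contains infinitely many powers $3^j$. Since $R_2=t$ at these powers, the polynomial on that class is $t$. Choose a prime $p\equiv7\pmod 8$ not dividing $q$. Then $2$ is a square modulo $p$ and $(p-1)/2$ is odd, so $2$ has odd order modulo $p$. The numbers $t=3^jp^{\varphi(q)}$ lie in the same residue class and have $R_2<t$, a contradiction. ∎

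### 2.2. A lower bound for $R_3(ax+ay=bz)$

Ahmed, Zaman, and Bright conjectured that this number is $a^3b$ for coprime $3\le a<b<2a$ with $a$ odd. They proved the lower bound when $b=a+1$ and $a\ge7$, and left the pattern for even $a$ open. Write $\operatorname{odd}(a)$ for the largest odd divisor of $a$.

**Proposition 2.1.** *If $a<b<2a$ and $\gcd(a,b)=1$, then $R_3(ax+ay=bz)\ge a^2b\operatorname{odd}(a)$.*

*Proof.* Every solution has $z=au$ and $x+y=bu$ for an integer $u$.

We first give a good two-colouring $\psi$ of $[1,ab-1]$; the two-colour numbers were determined in [3]. If $b\nmid x$, let $\mu(x)$ be the multiple of $a$ in $[1,ab-1]$ congruent to $x$ modulo $b$. If $b\mid x$, let $\mu(x)=ab/2$. Put $\psi(x)=1$ if $x<\mu(x)$ or $x=\mu(x)\ge a^2$, and $\psi(x)=2$ otherwise.

Any solution in this interval has $\mu(x)+\mu(y)=ab<2a^2$ and $\mu(z)=z$. If $x,y$ have colour $1$, then $x+y<ab$, so $z<a^2$ has colour $2$. If they have colour $2$, then $x+y\ge ab$, so $z\ge a^2$ has colour $1$. Thus $\psi$ is good.

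Now let $m=\operatorname{odd}(a)$. Adapting the layered colouring of [8], colour $x<a^2bm$ as follows.

- If $m\nmid x$, use colour $1$ when $(x\bmod m)<m/2$, and colour $2$ otherwise.
- If $m\mid x$ but $am\nmid x$, use colour $0$.
- If $am\mid x$, use colour $\psi(x/(am))$.

If $x,y$ in a solution have colour $0$, then $m\mid u$, so $am\mid z$ and $z$ does not have colour $0$. Suppose instead that a solution is monochromatic in colour $1$ or $2$. Since $m\mid z$, we have $am\mid z$, and therefore $m\mid x+y$. Opposite nonzero residues modulo $m$ have different colours, so $m$ divides $x$ and $y$. Hence $am$ divides $x$, $y$ and $z$, which contradicts the goodness of $\psi$. ∎

For $a$ not a power of $2$, this bound matches all but one of the entries of [8, Table 2] in its range. The remaining entry, $60750$ at $(a,b)=(15,19)$, is below the bound $64125$ and appears to be a misprint.

## 3. General Results

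Part (a) of Theorem 1.3 is proved in Appendix A. For part (b), fix $k\ge2$ and a certifiable function $F$. Section 3.1 describes a machine for $F$ by local rules in the plane. Section 3.2 turns the rules into a hypergraph colouring problem, and Section 3.3 turns that into one equation. The main theorems are proved in Sections 3.4–3.6.

### 3.1. Encoding a computation by local rules

By standard simulations, we may assume that the machine for $F$ has the following form.

- It has one tape, with cells $0,1,2,\dots$. Cell $0$ holds a marker $\triangleright$ and is never visited.
- Initially cells $2,\dots,t+1$ hold $\mathtt 1$, all other positive cells hold the blank $\square$, and the head is on cell $1$.
- A nondeterministic step changes only the state.
- Every run halts within $\tau=t^e$ steps, for a fixed integer $e\ge1$. The configuration then stays unchanged.
- The output is $n$ when the head halts on cell $n+1$. In particular, $F(t)\le\tau$.

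A *symbol* is the content of a cell, together with the state if the head is there. For three consecutive symbols with at most one head among them, let $\delta(\sigma,\sigma',\sigma'')$ be the set of possible next symbols in the middle cell. It has one element unless the middle cell carries the head in a nondeterministic state.

We use one *predicate* on $\mathbb Z^2$ for each symbol, and four further predicates $\mathsf R,\mathsf L,\mathsf E,\mathsf H$. A point $z=(z_1,z_2)$ represents cell $z_1$ at time $z_2$. With $\sigma_0$ the initial symbol of cell $1$, the five *facts* are
$$\triangleright(0,0),\qquad \sigma_0(1,0),\qquad \mathsf R(2,0),\qquad \mathsf L(t+1,0),\qquad \mathsf E(t+2,0).$$
The *rules at $z$* are:

- $\mathsf R(z)\Rightarrow\mathsf R(z+(1,0))$, $\ \mathsf L(z+(1,0))\Rightarrow\mathsf L(z)$, and $\mathsf E(z)\Rightarrow\mathsf E(z+(1,0))$;
- $\mathsf R(z)\wedge\mathsf L(z)\Rightarrow\mathtt 1(z)$, $\ \mathsf E(z)\Rightarrow\square(z)$, and $\triangleright(z)\Rightarrow\triangleright(z+(0,1))$;
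- $\sigma(z)\wedge\sigma'(z+(1,0))\wedge\sigma''(z+(2,0))\Rightarrow\bigvee_{\rho\in\delta(\sigma,\sigma',\sigma'')}\rho(z+(1,1))$;
- $\sigma(z+(1,0))\Rightarrow\mathsf H(z)$, for each symbol $\sigma$ containing a halting state;
- $\sigma(z)\wedge\sigma'(z)\Rightarrow\text{false}$, for distinct symbols $\sigma,\sigma'$.

Each rule says that a nonempty conjunction of *premises* implies a possibly empty disjunction of *conclusions*. All offsets from $z$ lie in $[0,2]^2$.

**Lemma 3.1.** *Let $t\ge2$.*

*(a) Some truth assignment on $\mathbb Z^2$ satisfies the facts and all rules, and makes $\mathsf H(z)$ true only when $z_1=F(t)$.*

*(b) Suppose an assignment on $[0,4\tau+2]^2$ satisfies the facts and the rules at every $z\in[0,4\tau]^2$. Then there is a run whose final symbol in each cell $i\le3\tau$ is true at $(i,\tau)$. In particular, $\mathsf H(n,\tau)$ is true for some $n\in[0,F(t)]$.*

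*Proof.* (a) Record a run with output $F(t)$ in the nonnegative quadrant. Make $\mathsf R(i,0)$ true for $i\ge2$, $\mathsf L(i,0)$ true for $i\le t+1$, and $\mathsf E(i,0)$ true for $i\ge t+2$. Make $\mathsf H$ true immediately to the left of each halting symbol. Make everything else false.

(b) The facts and the first two groups of rules make the initial configuration true on cells $0,\dots,4\tau$ of row $0$. Suppose $j<\tau$, and a configuration reachable in $j$ steps is true on cells $0,\dots,4\tau-j$ of row $j$. In row $j+1$ the marker is true in cell $0$. In each of the cells $1,\dots,4\tau-j-1$, we can select a true symbol permitted by $\delta$. Only the cell under the head can offer a choice, and it lies in this range. So the selected symbols belong to a legal next configuration. Induction up to $j=\tau$ gives the run, and the rule for $\mathsf H$ gives the last assertion. ∎

### 3.2. Encoding the rules by a hypergraph

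The colours are the elements of $\mathbb Z_k$. A vertex is a pair $(p,z)$, where $p$ is one of finitely many *labels* and $z\in\mathbb Z^2$.

A *pattern* is a finite set of pairs $(p,d)$, each consisting of a label and an offset $d\in[0,2]^2$. Its *edge at $z$* consists of the corresponding vertices $(p,z+d)$. A *free* pattern has an edge at every $z$. A *pinned* pattern has an edge at one specified point only. In a pattern we abbreviate $(p,(0,0))$ to $p$.

#### 3.2.1. The basic patterns

For $j\in\mathbb Z_k$, take a label $\kappa_j$ and, for each predicate $\pi$, a label $\pi^{(j)}$. The basic patterns are as follows. All are free except those in (P4).

- **(P1)** $\{\kappa_i,(\kappa_j,d)\}$, for $i\ne j$ and $d\in\{(0,0),(1,0),(0,1)\}$.
- **(P2)** $\{\pi^{(j)},\pi^{(j+1)}\}$, and $\{\pi^{(j)},\kappa_i\}$ for $i\notin\{j,j+1\}$.
- **(P3)** For each rule, the pattern containing $\kappa_0$, the pair $(\pi^{(0)},d)$ for each premise $\pi(z+d)$, and the pair $(\rho^{(-1)},d)$ for each conclusion $\rho(z+d)$.
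- **(P4)** For each fact $\pi(z)$, the pattern $\{\kappa_0,\pi^{(-1)}\}$, pinned at $z$.
- **(P5)** The $k$ *halting patterns* $\{\kappa_j,\mathsf H^{(j)}\}$.

A colouring *encodes* a truth assignment if $(\kappa_j,z)$ has colour $j$, and $(\pi^{(j)},z)$ has colour $j$ when $\pi(z)$ is true and colour $j+1$ when it is false. In such a colouring no edge from (P1) or (P2) is monochromatic. An edge from (P3) or (P4) is monochromatic exactly when its rule or fact fails. The $j$-th halting edge at $z$ is monochromatic exactly when $\mathsf H(z)$ is true, and then its colour is $j$.

Conversely, suppose no edge from (P1) or (P2) at any point of a square is monochromatic. By (P1), the $k$ labels $\kappa_j$ have distinct colours that are constant on the square. Rename the colours so that $\kappa_j$ has colour $j$. By (P2), $(\pi^{(j)},z)$ has colour $j$ or $j+1$, and the second option for $j$ forces the second option for $j+1$. So the colouring encodes an assignment on the square.

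#### 3.2.2. Enlarging the patterns

In every basic pattern, replace each pair $(p,d)$ by six pairs $(p',d)$. The six labels $p'$ are new each time, and are called *copies* of $p$. The enlarged pattern keeps its status as free, pinned, or halting.

For each copy $p'$ of $p$, take a set $S$ of $5k-1$ further new labels. Add every six-element subset of $S\cup\{p\}$ or of $S\cup\{p'\}$, once each, as a free *linking pattern* with zero offsets.

If none of these linking edges at $z$ is monochromatic, then each colour occurs exactly five times at $z$ in both $5k$-element sets. Hence $(p,z)$ and $(p',z)$ have the same colour. Conversely, if these two vertices have the same colour, we can colour $S\times\{z\}$ so that none of these edges is monochromatic.

Let $I$ index the enlarged and linking patterns, and let $\Lambda$ be the set of all labels. Both sets are independent of $t$. No label occurs twice in a pattern $i\in I$. Write $\Lambda_i$ for its set of labels and $d_{i,p}$ for the offset of $p\in\Lambda_i$. Choose one label in each halting pattern and call these $k$ labels *special*.

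The enlarged patterns have disjoint label sets consisting of copies. The linking patterns are distinct six-element sets, each containing at most one copy. Therefore:

- **(T1)** If $i\ne j$, then $\Lambda_j\not\subseteq\Lambda_i$.
- **(T2)** Every pattern has five non-special labels with a common offset.

**Lemma 3.2.** *Let $t\ge2$.*

*(a) There is a colouring $\chi\colon\Lambda\times\mathbb Z^2\to\mathbb Z_k$ in which every monochromatic edge is a halting edge at a point $z$ with $z_1=F(t)$.*

*(b) There is a map $\chi_0\colon\Lambda\to\mathbb Z_k$ that is nonconstant on $\Lambda_i$ for every free pattern $i$.*

*(c) Suppose $\Lambda\times[0,6\tau]^2$ is $k$-coloured, and every monochromatic edge inside it is a halting edge. After renaming colours, the colouring encodes an assignment as in Lemma 3.1(b). In particular, for some $n\in[0,F(t)]$, the $k$ halting edges at $(n,\tau)$ are monochromatic in $k$ different colours.*

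*Proof.* For (a), encode the assignment of Lemma 3.1(a). Give copies the colours of their originals, and colour the sets $S$ as above.

For (b), do the same with the all-false assignment, independently of $z$. This assignment satisfies every rule, since every rule has a premise. It also makes $\mathsf H$ false.

For (c), the linking edges force copies to agree with their originals. Since $4\tau+4\le6\tau$, no basic edge from (P1)–(P4) at a point of $[0,4\tau+2]^2$ is monochromatic. Now apply Section 3.2.1 and Lemma 3.1(b). ∎

### 3.3. Construction of the equation

#### 3.3.1. Placing the vertices among the integers

The vertex $(p,z)$ will correspond to the integer $\beta_p\cdot(1,z_1,z_2)$. The next lemma, proved in Appendix B, supplies the vectors $\beta_p$. Throughout, $\|\cdot\|$ is the maximum norm.

**Lemma 3.3.** *Let $J=3|\Lambda|$. There are positive integers $Q,C$ and vectors $\beta_p(X)\in\mathbb Z[X]^3$, for $p\in\Lambda$, whose entries have nonnegative coefficients and degree at most $J$, with the following properties.*

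- **(B1)** *The $3|\Lambda|$ entries are linearly independent over $\mathbb Q$.*
- **(B2)** *$\beta_p(0)=(1,0,0)$ for every special label $p$.*
- **(B3)** *Let $p_0,\dots,p_4$ be distinct non-special labels, let $X\ge C$ be an integer, let $v\in\mathbb Q^3$, and let $B\ge0$. If the four numbers $(\beta_{p_l}(X)-\beta_{p_0}(X))\cdot v$ are integers of absolute value at most $B$, then $Qv\in\mathbb Z^3$ and $\|v\|\le CB/X^J$.*

Let $A$ be the sum of all coefficients of all entries of the $\beta_p$. Choose a positive integer $g$ with $2^g>6AQ^J$, and put $Y=Ct^{2e+g+1}$. Then choose a positive integer $K$ such that
$$t^K>6\,|I|\,AY\qquad\text{for all }t\ge2. \tag{1}$$
From now on, $\beta_p$ is evaluated at $X=Qt^K$, which is at least $C$. Put $D=JK+e+g$, fix $h\in\{0,D\}$, and set
$$N=t^D+t^hF(t),\qquad N^*=t^{D+e+1}.$$
The two choices of $h$ give the two formulas in Theorem 1.3(b). We have $N\le N^*$ and $CN^*/X^J\le Y$. Also,
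$$1\le\beta_p\cdot(1,z)\le6\tau AX^J<t^D\qquad\text{for }p\in\Lambda,\ z\in[0,6\tau]^2. \tag{2}$$

#### 3.3.2. The sum of the patterns

For $v=(\lambda,\zeta)\in\mathbb Q\times\mathbb Q^2$ and $d\in\mathbb Z^2$, put $v\oplus d=(\lambda,\zeta+\lambda d)$. This is translation in homogeneous coordinates, and it is linear and invertible in $v$.

Let $W_i=\mathbb Q^3$ if pattern $i$ is free, and let $W_i=\mathbb Q\cdot(1,z)$ if it is pinned at $z$. Define linear forms on $W_i$ by
$$\ell_{i,p}(v)=\beta_p\cdot(v\oplus d_{i,p})\qquad(p\in\Lambda_i).$$
Each halting pattern receives one more form,
$$\ell_{i,*}(\lambda,\zeta)=t^D\lambda+t^h\zeta_1.$$

Let $\Phi$ be the set of functions $\phi$ on $I$ such that $\phi(i)\in\Lambda_i\cup\{*\}$ for halting $i$, and $\phi(i)\in\Lambda_i$ for all other $i$. Let $V_t\subseteq\mathbb Q^\Phi$ be the subspace of all vectors of the form
$$x_\phi=\sum_{i\in I}\ell_{i,\phi(i)}(v_i)\quad(\phi\in\Phi),\qquad\text{where }v_i\in W_i. \tag{3}$$

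**Lemma 3.4.** *The map $(v_i)\mapsto x$ in (3) is injective. If $x\in[1,N^*]^\Phi$, then $Qv_i\in\mathbb Z^3$ and $\|v_i\oplus d_{i,p}\|\le3Y$ for all $i\in I$ and $p\in\Lambda_i$.*

*Proof.* Fix $i$, and take labels $p_0,\dots,p_4$ with a common offset $d$ as in (T2). Changing only $\phi(i)$ shows that each $(\beta_{p_l}-\beta_{p_0})\cdot(v_i\oplus d)$ is a difference of two coordinates of $x$. Property (B3) with $B=0$ gives injectivity. With $B=N^*$, it gives $Q(v_i\oplus d)\in\mathbb Z^3$ and $\|v_i\oplus d\|\le Y$. The conclusions follow because offsets are integral and $\|d_{i,p}-d\|\le2$. ∎

#### 3.3.3. Reduction to one regular equation

**Lemma 3.5.** *There is a regular family $\mathcal E_t$ with the following property. For all $t\ge2$ and $n\le N^*$, a colouring of $[1,n]$ is good for $\mathcal E_t$ if and only if no vector in $V_t\cap[1,n]^\Phi$ is monochromatic.*

*Proof.* By Lemma 3.4, $V_t$ is the column space of a matrix $G(t)$ over $\mathbb Z[t]$ that has full column rank for every $t\ge2$.

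The space $V_t$ contains no coordinate vector. Indeed, given $\phi$, change it at one pattern to obtain $\phi'$, at a second pattern to obtain $\phi''$, and in both these ways to obtain $\phi'''$. Then $x_\phi=x_{\phi'}+x_{\phi''}-x_{\phi'''}$ on $V_t$.

Let $L_1(x),\dots,L_r(x)$ be the maximal minors of $[\,G(t)\mid x\,]$. They are linear forms over $\mathbb Z[t]$, and their common zero set is $V_t$ for every $t\ge2$. So, for each such $t$, every variable has a nonzero coefficient in some $L_j$.

Choose a fixed power $M$ of $t$ that exceeds, for all $t\ge2$, the product of $N^*$ and the sum of the absolute values of all these coefficients. With two new variables $y,y'$, define
$$\mathcal E_t:\qquad\sum_{j=1}^rM^{j-1}L_j(x)+M^r(y-y')=0.$$

A sum $\sum_jM^{j-1}c_j$ of integers with $|c_j|<M$ is divisible by $M^r$ only if $c_1=\dots=c_r=0$. Hence every coefficient of $\mathcal E_t$ is nonzero. For the same reason, the solutions in $[1,N^*]$ are exactly the tuples with $x\in V_t$ and $y=y'$. Since $y$ may be any coordinate of $x$, the stated equivalence follows. The coefficients of $y$ and $y'$ have sum zero, so $\mathcal E_t$ is regular. ∎

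### 3.4. Proof of Theorem 1.3(b) (the exact value of $R_k(\mathcal E_t)$)

We show that $R_k(\mathcal E_t)=N$.

#### 3.4.1. The upper bound

Suppose $c$ is a good $k$-colouring of $[1,N]$. By (2), we may give each vertex $(p,z)\in\Lambda\times[0,6\tau]^2$ the colour $c(\beta_p\cdot(1,z))$.

Consider the edge of a pattern $i$ at $z$, lying inside this vertex set. In (3), take $v_i=(1,z)$ and all other $v_j=0$. The coordinates of the resulting vector of $V_t$ are the integers corresponding to the vertices of the edge, together with $t^D+t^hz_1$ if $i$ is halting. By Lemma 3.5, only halting edges can therefore be monochromatic.

Lemma 3.2(c) now gives $n\in[0,F(t)]$ such that the $k$ halting edges at $(n,\tau)$ are monochromatic in different colours. The integer $t^D+t^hn$ lies in $[1,N]$ and has one of these colours. This yields a monochromatic vector in $V_t$, a contradiction. Hence $R_k(\mathcal E_t)\le N$.

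#### 3.4.2. Construction of the colouring

Call $u\in\mathbb Q^3$ *small* if $Qu\in\mathbb Z^3$ and $\|u\|\le3|I|Y$. An integer has at most one representation
$$\sum_{p\in\Lambda}\beta_p\cdot u_p\qquad\text{with every }u_p\text{ small}. \tag{4}$$
Indeed, suppose $(u_p)$ and $(u'_p)$ are two different representations. By (B1), $Q\sum_p\beta_p(X)\cdot(u_p-u'_p)$ is a nonzero polynomial in $X$. Its coefficients are integers of absolute value at most $6Q|I|AY$, which is less than $Qt^K$ by (1). But its root $Qt^K$ must divide its lowest nonzero coefficient, a contradiction.

Take $\chi$ and $\chi_0$ from Lemma 3.2. Define $\psi_p\colon\mathbb Q^3\to\mathbb Z_k$ by
$$\psi_p(u)=\begin{cases}0&\text{if }u=0,\\ \chi(p,z)&\text{if }u=\lambda(1,z)\text{ with }\lambda\in\mathbb Q\setminus\{0\}\text{ and }z\in\mathbb Z^2,\\ \chi_0(p)&\text{otherwise.}\end{cases}$$
Give the integer (4) the colour $\sum_p\psi_p(u_p)\in\mathbb Z_k$. Give colour $0$ to integers with no such representation.

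#### 3.4.3. Monochromaticity analysis

Suppose $x\in V_t\cap[1,N-1]^\Phi$ is monochromatic, and write it as in (3).

**Claim.** *If $v_i\ne0$, then $i$ is a halting pattern and $v_i=\lambda_i(1,F(t),m_i)$ for some $\lambda_i\in\mathbb Q$ and $m_i\in\mathbb Z$.*

To prove this, use (T1) to fix $\phi(j)\in\Lambda_j\setminus\Lambda_i$ for each $j\ne i$. Let $p=\phi(i)$ range over $\Lambda_i$. Then
$$x_\phi=\beta_p\cdot(v_i\oplus d_{i,p})+\sum_{q\notin\Lambda_i}\beta_q\cdot u_q,\qquad\text{where}\quad u_q=\sum_{j\ne i,\ \phi(j)=q}v_j\oplus d_{j,q}.$$
By Lemma 3.4, this is a representation of the form (4). So the colour of $x_\phi$ is
$$\psi_p(v_i\oplus d_{i,p})+\sum_{q\notin\Lambda_i}\psi_q(u_q).$$
The sum over $q$ does not depend on $p$. Since $x$ is monochromatic, $\psi_p(v_i\oplus d_{i,p})$ is the same for all $p\in\Lambda_i$.

Suppose $v_i$ is not of the form $\lambda(1,z)$ with $z\in\mathbb Z^2$. Then $i$ is free, and no $v_i\oplus d_{i,p}$ is zero or of that form. The values in question are then $\chi_0(p)$, which are not all equal by Lemma 3.2(b).

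So $v_i=\lambda(1,z)$ with $z\in\mathbb Z^2$, and the values are $\chi(p,z+d_{i,p})$. Thus the edge of pattern $i$ at $z$ is monochromatic under $\chi$. Lemma 3.2(a) now proves the claim.

For halting patterns with $v_i=0$, put $\lambda_i=m_i=0$. Let $\mu$ be the sum of $\lambda_i$ over all halting patterns. We examine two coordinates of $x$.

First choose $\phi(i)$ to be the special label for every halting $i$. Then
$$x_\phi=\sum_{i\text{ halting}}\lambda_i\,\beta_{\phi(i)}\cdot(1,F(t),m_i).$$
Each scalar product is congruent to $1$ modulo $Q$, by (B2) and because $Q\mid X$. Each $Q\lambda_i$ is an integer by Lemma 3.4. Therefore $x_\phi-\mu$ is an integer, and so $\mu$ is an integer.

Next choose $\phi(i)=*$ for every halting $i$. Then
$$x_\phi=\mu\,\bigl(t^D+t^hF(t)\bigr)=\mu N.$$
No integer multiple of $N$ lies in $[1,N-1]$, a contradiction.

By Lemma 3.5, the colouring is good on $[1,N-1]$. Hence $R_k(\mathcal E_t)=N$. ∎

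### 3.5. Proof of Theorem 1.4 (a universal family)

The polynomial $\langle a,b\rangle=(a+b)^2+a$ is injective on pairs of nonnegative integers and is at least $\max(a,b)$. Fix a standard numbering of nondeterministic machines with unary input and output.

If $s=\langle\langle\nu,t\rangle,\tau\rangle$, let $U(s)$ be the largest output of machine $\nu$ on input $t$ among runs that halt within $\tau$ steps. Put $U(s)=0$ if there is no such run, or if $s$ is not of this form. A universal machine shows that $U$ is certifiable. Theorem 1.3(b) therefore gives a regular family with $R_k(\mathcal U_s)=s^D+U(s)$ for all $s\ge2$.

(a) If machine $\nu$ certifies $F$ in time $t^e$, take $s(t)=\langle\langle\nu,t\rangle,t^e\rangle$.

(b) Given a deterministic machine $P$, let $F_P(t)=1$ if $P$ halts on empty input within $t$ steps, and $F_P(t)=0$ otherwise. The polynomials that (a) assigns to $F_P$ and $1-F_P$ are computable from $P$. The equality statement for the first, and the inequality statement for the second, each hold exactly when $P$ never halts. The set of such $P$ is not recursively enumerable.

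(c) Guessing and checking a colouring of $[1,s^D]$ takes time $s^{O(1)}$, so the problem is in NEXP.

For hardness, fix a language in NEXP. Let machine $\nu$ write its input $t$ in binary as $1w$ and run a nondeterministic exponential-time acceptor for the language on $w$. It outputs $1$ on accepting runs and $0$ on the others. For some constant $c$, all its runs halt within $\tau=2^{(|w|+2)^c}$ steps. The binary expansion of $s=\langle\langle\nu,t\rangle,\tau\rangle$ is computable from $w$ in polynomial time. Finally, $U(s)>0$ exactly when $w$ belongs to the language. ∎

### 3.6. Proof of Theorem 1.5 (a formula with no symbolic colouring)

Take a deterministic machine that tests whether $t$ is prime and always halts on cell $1$. Arrange that its final symbol there is $\sigma$ if $t$ is prime, and a different symbol otherwise. Then $F=0$, so our construction gives $R_k(\mathcal E_t)=t^D$.

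Let $c$ be any good colouring of $[1,t^D-1]$. By (2), it induces a colouring of $\Lambda\times[0,6\tau]^2$. As in Section 3.4.1, only halting edges can be monochromatic. By Lemma 3.2(c), this colouring encodes an assignment in which the final symbol of cell $1$ is true at $(1,\tau)$. The last group of rules makes every other symbol false there.

Hence $\sigma(1,\tau)$ is true exactly when $t$ is prime. So the polynomials
$$u(t)=\beta_{\kappa_0}(Qt^K)\cdot(1,1,t^e),\qquad w(t)=\beta_{\sigma^{(0)}}(Qt^K)\cdot(1,1,t^e)$$
have the required property.

If the colour classes are definable in parametric Presburger arithmetic, then so is the condition that $u(t)$ and $w(t)$ lie in the same class. By Theorem 1.2, this condition holds on an eventually periodic set of $t$. The primes are not eventually periodic, so the colouring cannot be good for all large $t$. ∎

## 4. Conclusion

For every fixed $k\ge2$, the Rado numbers of regular one-parameter families are, up to an added polynomial, exactly the certifiable functions. A general theorem giving quasi-polynomial formulas, or a complete method for verifying formulas, must therefore restrict the equations it covers.

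The natural restriction is on the number of variables. We made no attempt to minimize this number, and we do not know how few variables suffice for universality. Theorem 1.6 shows that four are enough to lose quasi-polynomiality.

Proposition 2.1 and the data of [8] suggest that a nonregular equation in three variables also loses it. We conjecture that
$$R_3(ax+ay=bz)=a^2b\operatorname{odd}(a)$$
for coprime $a<b<2a$ when $a$ is not a power of $2$. This extends the conjecture of [8] for odd $a$. We have proved only the lower bound.

## A. Proof of Theorem 1.3(a)

We first bound Rado numbers polynomially in the coefficients, by running the usual induction on the number of colours with indeterminate coefficients. We use Gallai's theorem (see [16]): for each finite $P\subset\mathbb Z_{\ge0}^r$ and each $k$, there is a finite $G\subset\mathbb Z_{>0}^r$ such that every $k$-colouring of $G$ contains a monochromatic set $y+nP$ with $n$ a positive integer.

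We claim that there is a finite set $S_k$ of nonzero polynomials in $a,b$, with nonnegative integer coefficients, such that every $k$-colouring of $S_k$ has a monochromatic solution of $a(x-y)=bz$.

Take $S_1=\{1+b,\,1,\,a\}$. Given $S_{k-1}$, identify polynomials with their coefficient vectors and apply Gallai's theorem to $P=bS_{k-1}\cup\{0\}$. Since $G$ is finite, the possible values of $n$ are at most some $n_0$. Put
$$S_k=G\cup\bigcup_{n=1}^{n_0}naS_{k-1}.$$
In a $k$-colouring of $S_k$, let $y+nP$ be monochromatic. If some $nas$ with $s\in S_{k-1}$ has the colour of $y$, then $(y+nbs,\,y,\,nas)$ is a monochromatic solution. Otherwise $naS_{k-1}$ uses at most $k-1$ colours, and the induction hypothesis applies by homogeneity. This proves the claim.

Substituting positive integers for $a,b$ shows that $R_k(a(x-y)=bz)$ is bounded by a polynomial in $a$ and $b$ that depends only on $k$.

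Now let $\sum_ia_ix_i=0$ be regular. If $\sum_ia_i=0$, its Rado number is $1$. Otherwise choose a nonempty index set $Z$ with $\sum_{i\in Z}a_i=0$, and choose $j\in Z$. Set $x_j=x$, set the other variables indexed by $Z$ equal to $y$, and set the remaining variables equal to $z$. Up to exchanging $x$ and $y$, the equation becomes
$$|a_j|\,(x-y)=\Bigl|\sum_ia_i\Bigr|\,z.$$
So every regular family satisfies $R_k(\mathcal E_t)\le t^c$ for some constant $c$ and all $t\ge2$.

A machine can guess $n\in[1,t^c]$ and a $k$-colouring of $[1,n-1]$, and then test all of the at most $n^m$ tuples. It outputs $n$ if the colouring is good and $0$ otherwise. It runs in time polynomial in $t$, and its largest output is $R_k(\mathcal E_t)$. ∎

## B. Proof of Lemma 3.3

Fix the constant terms required by (B2). Regard all other coefficients of the $\beta_p$ as coordinates on a complex affine space $\mathbb A$.

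Linear independence of the entries is a Zariski-open condition on $\mathbb A$. It holds at some point, since the nonconstant parts of the $J$ entries can be taken to be $X,X^2,\dots,X^J$.

Fix five distinct non-special labels $p_0,\dots,p_4$. Let $\Delta(X)$ be the $4\times3$ matrix with rows $\beta_{p_l}(X)-\beta_{p_0}(X)$, and let $\Delta(\infty)$ be its coefficient of $X^J$. For each fixed $X\in\mathbb P^1(\mathbb C)$, the map from $\mathbb A$ to $4\times3$ matrices given by $\Delta(X)$ is linear and surjective. The $4\times3$ matrices of rank at most two form a variety of codimension two. Therefore the closed set
$$\{(X,\beta)\in\mathbb P^1\times\mathbb A:\operatorname{rank}\Delta(X)\le2\}$$
has dimension at most $\dim\mathbb A-1$. Its projection to $\mathbb A$ lies in a proper subvariety.

There are finitely many choices of five labels, and the points with nonnegative integer coordinates are Zariski dense in $\mathbb A$. We can thus choose such a point for which (B1) holds and every matrix $\Delta(X)$ has rank three at all $X\in\mathbb P^1(\mathbb C)$.

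It remains to deduce (B3). The $3\times3$ minors of $\Delta$ have no common complex root, so some $\mathbb Z[X]$-linear combination of them is a positive integer $Q$. If $X$ is an integer and $\Delta(X)v$ is integral, then Cramer's rule shows that each minor times $v$ is integral. Hence $Qv\in\mathbb Z^3$.

As $X\to\infty$, the matrix $X^{-J}\Delta(X)$ converges to the injective matrix $\Delta(\infty)$. So there is a positive integer $C$ such that $\|v\|\le CX^{-J}\|\Delta(X)v\|$ for all $v$ and all $X\ge C$.

Taking a common multiple of the numbers $Q$ and the largest of the numbers $C$, over all choices of five labels, completes the proof. ∎
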